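# A Sharp $K^{3/2}$ Antenna Threshold for the Error Floor of SQUID Precoding over Real Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a fixed channel, a precoder serving $K$ BPSK users sees only $2^K$ symbol vectors, so its error floor can be exactly zero. We determine when this happens for convex-relaxation-then-quantization (CRQ) one-bit precoding with a bounded $\ell_\infty^2$ weight and no ridge term, a class that includes SQUID. The channel is real i.i.d. Gaussian, and the number of antennas satisfies $N/K^{3/2}\to\kappa>0$. There is an explicit constant $\kappa_*\approx0.938$ such that, with probability tending to one, the floor is zero if $\kappa>\kappa_*$ and positive if $\kappa<\kappa_*$. In the second case we find its exact exponent, which is smaller than a Gaussian distortion model predicts. Entrywise $B$-bit uniform quantization only divides the threshold by $2^B-1$, whereas joint one-bit rounding of the minimum-$\ell_\infty$ solution removes the floor with $O(K)$ antennas.

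**Keywords:** Error floor, large deviations, nonlinear one-bit precoding, sharp threshold.

## 1. Introduction

One-bit digital-to-analog converters make large antenna arrays cheaper, but they introduce a distortion that remains when the receiver noise vanishes. The symbol error probability (SEP) therefore levels off at high SNR. For linear-quantized precoding, this error floor has been computed as a function of the user-to-antenna ratio [4], [5].

Nonlinear precoders such as SQUID [3] perform much better, although simulations show that SQUID also has a floor [6]. Wu, Ma, Liu and Clerckx [1], [2] analyzed a CRQ family containing SQUID when $K/N$ tends to a positive constant. They obtained a scalar "signal plus Gaussian noise" model, whose floor is positive at every load.

For a given channel, however, the distortion is a deterministic function of finitely many symbol vectors. This leads to a question that the scalar model cannot answer: *how many antennas does CRQ precoding need in order to deliver every symbol vector correctly?*

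In this paper, we answer this question for the ridge-free scheme with BPSK symbols and real Gaussian channels. The threshold is of order $K^{3/2}$ for the following reason. With unit-variance channel entries, each user receives a signal of order $N/\sqrt K$. Quantization changes at most $K-1$ entries of the normalized relaxed solution. The resulting distortion is typically of order $\sqrt K$, but reaches order $K$ for the worst symbol vector. We make this precise and identify the constant.

## 2. System Model and Problem Formulation

As in [1], the users receive $Hx_T$ plus Gaussian noise of variance $\sigma^2$, where $H\in\mathbb R^{K\times N}$. User $k$ detects $s_k\in\{\pm1\}$ from the sign of its observation. Following [2], we allow a general entrywise quantizer $q$. One-bit precoding is the case $q=\operatorname{sgn}$.

**Definition 1 (Ridge-free CRQ precoding).** For $s\in\mathbb R^K\setminus\{0\}$ and $\lambda>0$, let
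$$\hat x(s)=\arg\min_x\ \tfrac1N\|s-Hx\|^2+\lambda\|x\|_\infty^2. \tag{1}$$
For $\lambda=0$, let $\hat x(s)$ minimize $\|x\|_\infty$ subject to $Hx=s$. Put $w(s)=\hat x(s)/\|\hat x(s)\|_\infty$. The transmit signal is $x_T(s)=q(w(s))$.

Problem (1) is the model of [1] with ridge parameter $\rho=0$, the value that [2] proves optimal at a fixed load. The error floor of the channel $H$ is
$$\mathrm{SEP}_0=\frac1{K2^K}\,\#\big\{(k,s)\in[K]\times\{\pm1\}^K:\ s_k(Hx_T(s))_k\le0\big\}.$$

**Remark 1.** SQUID uses $q=\operatorname{sgn}$ and $\lambda=\sigma^2K/N$. As $\sigma\to0$, its relaxed solution tends to the $\lambda=0$ solution, which is unique by Lemma 1 below. Its SEP given $H$ thus tends almost surely to $\mathrm{SEP}_0$ with $\lambda=0$.

## 3. Main Results

### 3.1 Preliminaries

**Assumption 1.**

(i) $K\to\infty$ and $N/K^{3/2}\to\kappa\in(0,\infty]$.

(ii) The entries of $H$ are i.i.d. $\mathcal N(0,1/K)$.

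(iii) The sequence $\lambda=\lambda_K\ge0$ is deterministic and bounded.

(iv) $q:[-1,1]\to[-1,1]$ is a fixed Borel function with $q(\pm1)=\pm1$, and $\Delta(w):=q(w)-w$ is not almost everywhere zero.

Write $G=\sqrt KH$, with columns $g_j$ and column submatrices $G_F$. Set $n=K-1$ and $c=\sqrt{2/\pi}$. For a unit vector $u$, put
$$h(u)=\|G^Tu\|_1,\qquad \mu(u)=\lambda NK/h(u).$$
Integrals over spheres use the uniform probability measure, and $|S^m|$ denotes surface area. Logarithms are natural, and "w.h.p." means with probability tending to one.

**Lemma 1.** *Let $N\ge K$. Almost surely, the following holds for all $s\neq0$. The solution $\hat x(s)$ is unique. A vector $w\in[-1,1]^N$ equals $w(s)$ if and only if there is a unit vector $u$ such that*
$$w_j=\operatorname{sgn}(g_j\cdot u)\ \text{ whenever } g_j\cdot u\ne0,\qquad p:=Gw+\mu(u)u=ts\ \text{ for some } t>0. \tag{2}$$
*The set $F=\{j:g_j\cdot u=0\}$ has at most $n$ elements.*

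*Proof.* Almost surely, any $K$ columns of $G$ are independent, so $|F|\le n$. Also $H^Ts\ne0$, so $\hat x\neq0$.

Let $\lambda>0$, $a=\|x\|_\infty$ and $r=s-Hx$. The optimality condition $H^Tr\in\lambda Na\,\partial\|x\|_\infty$ says that $\|H^Tr\|_1=\lambda Na$ and that $x_j=a\operatorname{sgn}(g_j\cdot r)$ whenever $g_j\cdot r\neq0$. This is (2) with $u=r/\|r\|$ and $t=\sqrt K/a$. For $\lambda=0$, (2) is primal feasibility together with complementary slackness.

In both cases, all minimizers share $Hx$ and $a$, and satisfy (2) with a common $u$. They therefore agree off $F$. They also agree on $F$, because $G_F$ is injective. ∎

Write $\omega=s/\|s\|$. The *distortion* is $d(\omega)=G\Delta(w(s))=G_F\Delta(w_F)$.

**Lemma 2.** *For $N\ge K\to\infty$, the event*
$$\mathcal E=\Big\{\sup_{\|u\|=1}|h(u)-cN|\le5\sqrt{KN},\ \ \|G\|\le3\sqrt N\Big\}$$
*holds w.h.p. Under Assumption 1, on $\mathcal E$ and uniformly in $s$, both $\|p\|$ and $p\cdot u$ equal $(1+o(1))cN$, and*
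$$Gx_T=(1+o(1))cN\,\omega+d+d',\qquad \|d\|\le6\sqrt{KN},\quad\|d'\|=o(K). \tag{3}$$

*Proof.* By symmetrization and contraction, the supremum has mean at most $4\sqrt{KN}$. It is $\sqrt N$-Lipschitz in $G$, so Gaussian concentration applies. The bound on $\|G\|$ is standard.

On $\mathcal E$, we have $Gw\cdot u=h(u)$, $\|Gw\|\le\max h$ and $\mu=O(K)=o(N)$. This gives the claims about $p$, and hence $\|\omega-u\|=o(1)$. Finally,
$$Gx_T=(\|p\|-\mu)\omega+d+\mu(\omega-u),$$
and $\|\Delta(w)\|\le2\sqrt K$. ∎

### 3.2 Main Results

With $U\sim\mathrm{Unif}[-1,1]$, define
$$\Lambda(\theta)=\log\mathbb E\,e^{\theta^2\Delta(U)^2/2},\qquad I(x)=\sup_{\theta\ge0}\{\theta x-\Lambda(\theta)\},\qquad \kappa_q=\frac1c\inf_{\theta>0}\frac{\log2+\Lambda(\theta)}\theta.$$
The derivative $\Lambda'$ increases from $0$ to $\infty$. Hence $I$ is continuous and strictly increasing on $[0,\infty)$, and $I(c\kappa_q)=\log2$.

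**Theorem 1.** *Consider the scheme in Definition 1 under Assumption 1.*

*(i) If $\kappa>\kappa_q$, then $\mathrm{SEP}_0=0$ w.h.p.*

*(ii) If $\kappa<\kappa_q$, then $\mathrm{SEP}_0>0$ w.h.p., and $K^{-1}\log\mathrm{SEP}_0\to-I(c\kappa)$ in probability.*

*Proof.* See Section 4. ∎

**Corollary 1.** *In the setting of Theorem 1, the threshold for $q=\operatorname{sgn}$, and in particular for SQUID, is*
$$\kappa_*=\sqrt{\frac\pi2}\ \inf_{\theta>0}\frac1\theta\log\Big(2\int_0^1e^{\theta^2t^2/2}dt\Big)\approx0.938.$$
*No $\{\pm1\}$-valued $q$ satisfying Assumption 1(iv) has a smaller threshold. Rounding to the nearest of $2^B$ equally spaced levels from $-1$ to $1$ has threshold $\kappa_*/(2^B-1)$.*

*Proof.* A $\{\pm1\}$-valued $q$ has $|\Delta(w)|\ge1-|w|$, with equality for $\operatorname{sgn}$. For $2^B$ levels, $|\Delta(U)|$ is uniform on $[0,1/(2^B-1)]$. ∎

The exponent $3/2$ is the price of quantizing each entry separately. The relaxation itself permits a linear number of antennas.

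**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\lambda=0$, $K\to\infty$ and $C_0K\le N\le K^2$, and let Assumption 1(ii) hold. Then w.h.p., for every $s\in\{\pm1\}^K$, there is $x\in\{\pm1\}^N$ that agrees with $w(s)$ wherever $|w_j(s)|=1$ and satisfies $s_k(Hx)_k>0$ for all $k$.*

*Proof.* See Section 5. ∎

The linear order is optimal, since $2^K$ sign patterns require $2^K$ distinct transmit vectors.

We close this section with the most closely related work. The analyses in [1], [2] use approximate message passing, and [7] treats a box-constrained variant by a Gaussian min-max theorem. They describe a typical symbol vector at a fixed load. Theorem 1 concerns all $2^K$ vectors at once, at probabilities of order $e^{-\Theta(K)}$.

Several ingredients have precedents. The saturation property in Lemma 1 is known; see, e.g., [8]. Summing over sets of zero residuals goes back to the exact law of regression quantiles [9]. Random slices of spherical sets were studied through spherical harmonics in [10]. Linear programming followed by partial coloring is used for a single binary perceptron instance in [12]; see also [13]. Theorem 2 applies that idea simultaneously to all $s$.

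## 4. Proof of Theorem 1

There are two difficulties. First, the set $F$ depends on the whole channel, so the distortion is not a sum of independent terms. Second, a large expected number of errors does not imply that a typical channel makes any. We address them in three steps.

*Step 1: Bound the expected floor.*

**Proposition 1.** *For every $x\in(0,c\kappa)$, $\ \mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{SEP}_0]\le e^{-KI(x)+o(K)}$.*

A nonzero floor is at least $1/(K2^K)$. Markov's inequality therefore gives Theorem 1(i) and the upper bound in (ii).

*Step 2: Construct many real directions with large distortion.* For random functions $f\ge0$ on $S^{m-1}$, with $m\to\infty$, define the overlap measure
$$\mathsf Q(B)=\mathbb E\iint\mathbf 1\{\omega\cdot\omega'\in B\}f(\omega)f(\omega')\,d\omega\,d\omega'.$$
Writing $r$ for the overlap, call $f$ *$J$-spread* if the following conditions hold.

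- **(S1)** $f\le e^{mJ}$ for large $m$, $\ \mathbb E\int f\to1$, and $\mathsf Q([-1,1])\le1+o(1)$.
- **(S2)** $\mathsf Q(|r|>\epsilon m^{-1/4})\to0$ for every $\epsilon>0$.
- **(S3)** For every $\eta\in(0,1)$ there is $M$ such that, for large $m$,
$$\mathsf Q(|r|\ge t)\le(1-t^2)^{(1-\eta)m/2}\qquad\text{for all } t\in[Mm^{-1/4},1-\eta].$$

A quantity is *negligible* if it is $O(e^{-Cm})$ for every $C$. By decreasing $\eta$ and increasing $M$, we see that (S3) is unaffected by polynomial factors, negligible additive terms, and shifts of $r$ by $O(m^{-1/4})$.

**Proposition 2.** *Let $\kappa<\infty$, $x>0$, $J>I(x)$ and $L=\log\log K$. There is a $J$-spread function $f$ on $S^{K-1}$, determined by $G$, such that $f(\omega)>0$ implies that $\mathcal E$ holds and*
$$|\omega_1|\le L/\sqrt K,\qquad d_1(\omega)\le-(x-o(1))K.$$

*Step 3: Pass from real directions to BPSK vectors.*

**Proposition 3.** *Let $f$ be $J$-spread on $S^{n-1}$ with $J<\log2$, and let $O$ be an independent Haar orthogonal matrix. Then w.h.p. $f(Os/\sqrt n)>0$ for at least $2^{n-1}e^{-nJ}$ vectors $s\in\{\pm1\}^n$.*

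Section 4.4 combines Propositions 2 and 3 to prove the lower bound in (ii).

### 4.1 Proof of Proposition 1

Fix $(k,s)$, and choose $\theta$ with $\Lambda'(\theta)=x$. The law of $G$ and the event $\mathcal E$ are rotation invariant, and rotating $G$ and $s$ together does not change $w$. We may therefore replace $s/\sqrt K$ by a uniform direction $\omega$ independent of $G$. The user direction $s_ke_k$ then becomes $\omega/\sqrt K+\sqrt{1-1/K}\,\zeta$, where $\zeta$ is a uniform unit vector in $\omega^\perp$.

On $\mathcal E$, we have $|d\cdot\omega|/\sqrt K\le6\sqrt N=o(N/\sqrt K)$. By (3), for large $K$ an error forces $-d\cdot\zeta\ge xK$. Let $\Psi(t)=\mathbb Ee^{\theta t\xi_1}$, with $\xi$ uniform on $S^{n-1}$. Since $\Psi$ increases on $[0,\infty)$,
$$\mathbb E[\mathbf 1_{\mathcal E}\mathrm{SEP}_0]\le e^{-\theta xK}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int\Psi(\|d(\omega)\|)\,d\omega\Big]. \tag{4}$$

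**Change of variables.** By Lemma 1, every $\omega$ equals $p/\|p\|$ for some $(F,u,w_F)$. Here $|F|=m\le n$, the vector $u$ lies in the $(n-m)$-dimensional unit sphere orthogonal to the columns of $G_F$, and $w_F\in[-1,1]^F$.

The signs off $F$ are locally constant in $u$. On $\mathcal E$, the map $u\mapsto\mu(u)u$ is $CK$-Lipschitz for a constant $C$, because $h$ is $(\max h)$-Lipschitz. Thus $(u,w_F)\mapsto p$ has Jacobian at most $(CK)^{n-m}V_F$, where $V_F=\det(G_F^TG_F)^{1/2}$.

Also $\|p\|\ge R:=cN-5\sqrt{KN}$, so radial projection contributes at most $R^{-n}$. By the area formula, the expectation on the right of (4) is at most
$$\sum_{m=0}^n\binom Nm\frac{|S^{n-m}|}{|S^n|}\frac{(CK)^{n-m}}{R^n}\int_{[-1,1]^m}\mathbb E\big[V_F\Psi(\|G_F\Delta(w)\|)\big]\,dw. \tag{5}$$

**The inner expectation.** Put $b=\|\Delta(w)\|\le2\sqrt n$. By right rotation invariance of $G_F$, we may take $\Delta(w)=be_1$. Gram–Schmidt writes $V_F$ as a product of independent variables $\chi_K,\dots,\chi_{K-m+1}$, the first being the norm of the first column. Weighting by $V_F$ turns this norm into a $\chi_{K+1}=\chi_{n+2}$ variable.

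The law of $\chi_{n+2}$ has density $t^2/n$ relative to that of $\chi_n$. Hence, with $Z\sim\mathcal N(0,I_n)$,
$$\frac{\mathbb E[V_F\Psi(\|G_F\Delta(w)\|)]}{\mathbb EV_F}=\mathbb E\Big[\frac{\|Z\|^2}ne^{\theta bZ_1}\Big]=\Big(1+\frac{\theta^2b^2}n\Big)e^{\theta^2b^2/2}.$$
The integral of this expression over $w$ is at most $2^m(1+4\theta^2)e^{n\Lambda(\theta)}$.

**Summation.** The duplication formula for the gamma function gives
$$\frac{|S^{n-m}|}{|S^n|}\,\mathbb EV_F=c^m\frac{\Gamma(\frac K2)\Gamma(\frac{K+1}2)}{\Gamma(\frac{K-m}2)\Gamma(\frac{K-m+1}2)}=\Big(\frac c2\Big)^m\frac{n!}{(n-m)!}.$$
Using $\binom Nm\le N^m/m!$ and the binomial theorem, (5) is at most
$$(1+4\theta^2)e^{n\Lambda(\theta)}\Big(\frac{cN+CK}R\Big)^n=e^{K\Lambda(\theta)+o(K)}.$$
Together with (4), this proves the proposition. ∎

### 4.2 Proof of Proposition 2

We choose the relaxed solution first and read off its symbol direction from (2). Let $\gamma$ be the first row of $G$. Let $A$, with columns $a_j\in\mathbb R^n$, consist of the remaining rows.

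**Sampling.** Choose $\theta$ with $\Lambda'(\theta)=x$, and put $\varphi(z,w)=e^{-\theta z\Delta(w)-\Lambda(\theta)}$. For $Z\sim\mathcal N(0,1)$ independent of $U$,
$$\mathbb E\varphi(Z,U)=1,\qquad\mathbb E[Z\Delta(U)\varphi(Z,U)]=-x,\qquad\mathbb E[Z^2\varphi(Z,U)]\ge1. \tag{6}$$
Given $\gamma$, draw $n$ pairs $(j,w_j)$ successively. Each draw picks an unused index $j$ and a value $w_j\in(-1,1)$, with joint density proportional to $\varphi(\gamma_j,w_j)$. Let $F$ be the set of chosen indices. The triple $(\gamma,F,w_F)$ is independent of $A$.

For a fixed function $\phi$ of at most exponential growth, w.h.p.
$$\sum_j\phi(\gamma_j)=N(\mathbb E\phi(Z)+o(1)),\qquad\sum_j\phi(\gamma_j)^2=O(N).$$
By Cauchy–Schwarz, any $n$ terms then contribute $O(\sqrt{KN})=o(N)$ to the first sum. Call $\gamma$ *regular* if these estimates hold for the functions $z\mapsto z^i\,\mathbb E[\Delta(U)^l\varphi(z,U)]$ with $0\le i\le4$ and $0\le l\le2$.

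For regular $\gamma$, every draw has normalizing constant $(1+o(1))2N$. The conditional means of $\gamma_j\Delta(w_j)$ and $\gamma_j^2$ converge uniformly to the values in (6), and their conditional variances are bounded. Therefore, w.h.p.,
$$\gamma_F\cdot\Delta(w_F)=-(x+o(1))K,\qquad K/2\le\|\gamma_F\|^2\le CK. \tag{7}$$

Define
$$\vartheta=\|A_F^{-T}\gamma_F\|^{-1},\qquad v=-\vartheta A_F^{-T}\gamma_F,\qquad u=(\vartheta,v)/\sqrt{1+\vartheta^2}.$$
Then $\|v\|=1$ and $G_F^Tu=0$. Set $w_j=\operatorname{sgn}(\vartheta\gamma_j+a_j\cdot v)$ for $j\notin F$, and put $p=Gw+\mu(u)u$ and $\omega=p/\|p\|$. Lemma 1 gives $w=w(\omega)$, so $d_1(\omega)=\gamma_F\cdot\Delta(w_F)$.

**Location of $\omega$.** Given $(\gamma,F)$, rotation invariance shows that $\vartheta\|\gamma_F\|$ is distributed as the distance from one column of $A_F$ to the span of the others, that is, as $|Z|$. Thus $\vartheta=O_P(K^{-1/2})$.

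Now condition also on $A_F$. The columns $a_j$, $j\notin F$, remain independent standard Gaussian vectors, which gives three facts.

- The sum $\sum_{j\notin F}\gamma_jw_j$ has mean in $[0,c\vartheta\|\gamma\|^2]$ and variance at most $\|\gamma\|^2$. It is therefore $O_P(K)$.
- The component of $\sum_{j\notin F}a_jw_j$ along $v$ has mean $c\sum_{j\notin F}e^{-\vartheta^2\gamma_j^2/2}=cN+O_P(K)$ and variance at most $N$.
- Its component orthogonal to $v$ is $\mathcal N(0,(N-n)I_{n-1})$.

The remaining terms $G_Fw_F$ and $\mu u$ have norm $O_P(K)$. Hence $p_1=O_P(K)$, and w.h.p. $\|p-cN(0,v)\|\le2\sqrt{KN}$. For a constant $D$, we conclude that w.h.p.
$$\vartheta\|\gamma_F\|\le\log K,\qquad|\omega_1|\le L/\sqrt K,\qquad\|\omega-(0,v)\|\le DK^{-1/4}. \tag{8}$$
Moreover, $|\det A_F|$ is a product of independent variables $\chi_1,\dots,\chi_n$. So w.h.p.
$$V_F\ge|\det A_F|\ge\sqrt{n!}\,e^{-o(K)}. \tag{9}$$

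Let $\mathcal G$ be the event that $\mathcal E$ holds, $\gamma$ is regular, and (7)–(9) hold, with deterministic error terms chosen so that $\mathbb P(\mathcal G)\to1$.

**Condition (S1).** Summing over the $n!$ orders of the draws and using (7), the conditional density of $(F,w_F)$ on $\mathcal G$ is at most $n!(2N)^{-n}e^{KI(x)+o(K)}$.

The direction $\omega$ determines $w$, and hence $F=\{j:|w_j|<1\}$. For fixed $F$, the map $w_F\mapsto p$ is affine, with image in a hyperplane normal to $u$. Thus $w_F\mapsto\omega$ has Jacobian $V_F(p\cdot u)/\|p\|^K$.

Let $f$ be the density of $\omega$ on $\mathcal G$, given $G$, obtained from this change of variables. Set it to zero off the image of $\mathcal G$. Lemma 2, (9) and Stirling's formula give
$$f\le e^{KI(x)+o(K)}\sqrt{n!}\,(c/2)^n|S^n|=e^{KI(x)+o(K)}\big(c\sqrt{2\pi}/2\big)^n=e^{KI(x)+o(K)}.$$
Since $\int f=\mathbb P(\mathcal G\mid G)$, condition (S1) follows. The support conditions follow from (7) and (8).

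**Condition (S3).** The measure $\mathsf Q$ is the law of $\omega\cdot\omega'$ on $\mathcal G\cap\mathcal G'$, for two samples that are independent given $G$. Put $S=F\cap F'$ and $m=|S|$, and fix $\eta\in(0,1/2)$.

For regular $\gamma$, each draw of the second sample lands in $F$ with conditional probability $O(\sqrt{K/N})$. So $m>\eta n$ has probability at most $2^n\,O(\sqrt{K/N})^{\eta n}$, which is negligible.

Condition on $(\gamma,F,F')$ with $m\le\eta n$. For an $n\times m$ standard Gaussian matrix with $n-m\ge4$, [14, Proposition 10.4] states that
$$\mathbb P\Big(\sigma_{\min}\le\frac{n-m+1}{e\sqrt n\,t}\Big)\le t^{-(n-m+1)}\qquad(t\ge1).$$
Thus $\sigma_{\min}(A_S)\ge n^{1/4}$ except with negligible probability. Let $\mathcal V$ be the column span of $A_S$. Since $A_S^Tv=-\vartheta\gamma_S$, (8) then shows that the projection of $v$ onto $\mathcal V$ has norm at most $n^{-1/4}\log K$. The same holds for $v'$.

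Given also $A_S$, the vectors $v$ and $v'$ depend on disjoint sets of Gaussian columns. Each has a law invariant under rotations of $\mathcal V^\perp$. Their normalized projections onto $\mathcal V^\perp$ are therefore independent and uniform. The spherical cap bound yields
$$\mathbb P\big(\mathcal G\cap\mathcal G',\ |v\cdot v'|\ge t+n^{-1/2}\log^2K\big)\le(1-t^2)^{((1-\eta)n-1)/2}+\text{negligible}. \tag{10}$$
By (8), $|\omega\cdot\omega'-v\cdot v'|\le2DK^{-1/4}$. This proves (S3).

**Condition (S2).** Identify $v$ with $(0,v)$, and write $\omega=v+z$. By (8) and conditional independence,
$$\mathbb E[(v\cdot z')^2\mathbf 1_{\mathcal G\cap\mathcal G'}\mid G]\le\frac{D^2}{\sqrt K}\big\|\mathbb E[vv^T\mathbf 1_{\mathcal G}\mid G]\big\|_{\mathrm F}=\frac{D^2}{\sqrt K}\,\mathbb E[(v\cdot v')^2\mathbf 1_{\mathcal G\cap\mathcal G'}\mid G]^{1/2}.$$
By (10), the right side has expectation $o(K^{-1/2})$. So $v\cdot z'$, and likewise $v'\cdot z$, is $o_P(K^{-1/4})$. The same is true of $v\cdot v'$ by (10), and of $z\cdot z'$ by (8). This proves (S2). ∎

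### 4.3 Proof of Proposition 3

Let $X=2^{-n}\sum_sf(Os/\sqrt n)$. Then $\mathbb EX\to1$. It suffices to prove $\mathbb EX^2\le1+o(1)$, because then $X\ge1/2$ w.h.p., while $f\le e^{nJ}$.

For unit vectors with $a\cdot a'=r$, let $R(r)=\mathbb E[f(Oa)f(Oa')]$. This function is continuous and at most $2e^{nJ}$. Let $b(r)$ be the probability that the average of $n$ random signs equals $r$. Then
$$\mathbb EX^2=\sum_rb(r)R(r), \tag{11}$$
where $r$ runs over a grid of spacing $2/n$. The measure $\mathsf Q$ has density $\psi=R\psi_0$, where
$$\psi_0(r)=(1+o(1))\sqrt{n/2\pi}\,(1-r^2)^{(n-3)/2}$$
is the overlap density of two uniform points. We first show that $\psi$ is too smooth to concentrate on the grid.

**Smoothness.** By the Funk–Hecke formula [15, Chapter 9], the kernel $e^{it\omega\cdot\omega'}$, $t>0$, acts on spherical harmonics of degree $k$ with eigenvalue
$$i^k\,\Gamma(n/2)(2/t)^{n/2-1}\mathcal J_{k+n/2-1}(t).$$
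The Bessel function $\mathcal J$ is bounded by one, and $\mathbb E\|f\|_2^2\le2^{n+1}$. Stirling's formula therefore gives, for $|t|\ge2n$,
$$|\hat\psi(t)|\le C\sqrt n\,(2/e)^{n/2}(2n/|t|)^{n/2-1}.$$
Also $|\hat\psi|\le2$ everywhere. Splitting $\hat\psi$ at $|t|=2n$, we obtain $\psi=\psi_1+\psi_2$ with
$$\operatorname{supp}\hat\psi_1\subset[-2n,2n],\qquad\|\psi_2\|_\infty=o(1),\qquad\|\psi^{(k)}\|_\infty\le C_kn^{k+1}, \tag{12}$$
where the last bound holds for each fixed $k$ and large $n$.

**Large overlaps.** The Cramér rate of a random sign tends to $\log2>J$ as $r\uparrow1$. We can thus fix $r_0<1$ so that the terms with $|r|>r_0$ contribute $o(1)$ to (11).

**Intermediate overlaps.** Choose $\eta\le1-r_0$ so small that $(1-r^2)^{-\eta/2}\le e^{r^2/8}$ on $[0,r_0]$. Take $M$ from (S3), and let $Mn^{-1/4}\le|r|\le r_0$.

On any interval $\mathcal I$ of length $\ell$, Taylor's theorem and equivalence of norms on polynomials give
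$$\sup_{\mathcal I}\psi\le C_k\Big(\ell^{-1}\int_{\mathcal I}\psi+\ell^k\|\psi^{(k)}\|_\infty\Big).$$
Let $\mathcal I$ start at $r$ and extend away from zero, with $\ell=e^{-nr^2/8}$. Fix $k$ so large that $\ell^k\le(1-r^2)^{n/2}$ whenever $|r|\le r_0$. Then (S3) and (12) imply $R(r)\le Cn^{k+1}e^{nr^2/4}$. Since $b(r)\le e^{-nr^2/2}$, these terms contribute at most $Cn^{k+2}e^{-M^2\sqrt n/4}=o(1)$.

**Small overlaps.** Uniformly over grid points with $|r|\le Mn^{-1/4}$, Stirling's formula gives
$$b(r)/\psi_0(r)=(1+o(1))\,(2/n)\,e^{nr^4/6}.$$
Fix a smooth, compactly supported $T\ge0$ with $T(y)=e^{y^4/6}$ on $[-M,M]$, and put $T_n(r)=T(n^{1/4}r)$. The remaining part of (11) is at most
$$(1+o(1))\frac2n\sum_r\psi(r)T_n(r).$$

Replacing $\psi$ by $\psi_1$ changes both this sum and $\int\psi T_n$ by $o(1)$. By Poisson summation,
$$\Big|\frac2n\sum_r\psi_1(r)T_n(r)-\int\psi_1T_n\Big|\le\sum_{j\ne0}\big|\widehat{\psi_1T_n}(\pi nj)\big|\le Cn\sum_{j\neq0}\ \sup_{|t|\ge|j|n}|\hat T_n(t)|=o(1).$$
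The second inequality uses (12) and $\pi|j|-2\ge|j|$. The last step uses the rapid decay of $\hat T$.

Finally, (S1) and (S2) give $\int\psi T_n\le T(0)+o(1)=1+o(1)$. ∎

### 4.4 Completion of the Proof

Let $\kappa<\kappa_q$. Choose $x>c\kappa$ and $J,J'$ with $I(x)<J<J'<\log2$. Choose $\tau\in(0,\pi/2)$ with $x\cos\tau>c\kappa$, and take $f$ from Proposition 2.

A normalized BPSK vector has component exactly $\pm K^{-1/2}$ along each user direction, so we must restrict $f$ to such a slice. We do this for a randomly perturbed user direction.

**A random slice.** Let $\zeta$ be a uniform unit vector in $e_1^\perp$, independent of $G$, and put $\tilde e=e_1\cos\tau+\zeta\sin\tau$. Choose measurably an orthogonal matrix $O_\zeta$ with $O_\zeta e_1=\tilde e$. The slice $\{\omega\cdot\tilde e=K^{-1/2}\}$ is parametrized by
$$\omega(\xi)=O_\zeta(1,\sqrt n\,\xi)/\sqrt K,\qquad\xi\in S^{n-1}.$$

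Let $\pi_0$ be the density at $K^{-1/2}$ of one coordinate of a uniform point of $S^{K-1}$. For fixed $\omega$ and $\omega'$, let $\pi_1(\omega)$ be the density of $\omega\cdot\tilde e$ at $K^{-1/2}$. Let $\pi_2(\omega,\omega')$ be the density of $(\omega\cdot\tilde e,\omega'\cdot\tilde e)$ at $(K^{-1/2},K^{-1/2})$. Define
$$\tilde f(\xi)=\frac{\pi_0f(\omega)}{\pi_1(\omega)}\,\mathbf 1\{|d(\omega)\cdot\zeta|\le K^{0.9}\},\qquad\omega=\omega(\xi),$$
with $\tilde f=0$ where $f=0$. We claim that $\tilde f$ is $J'$-spread.

**First moment.** Let $\bar\omega$ be the normalized projection of $\omega$ onto $e_1^\perp$. Where $f>0$, the slice condition reads $\zeta\cdot\bar\omega=y$, with $y=O(L/\sqrt K)$. Hence $\pi_0/\pi_1=K^{o(1)}$, and $\tilde f\le e^{nJ'}$ for large $K$.

Without the indicator, the coarea formula gives $\mathbb E\int\tilde f=\mathbb E\int f$. Conditionally on $\zeta\cdot\bar\omega=y$,
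$$\mathbb E(d\cdot\zeta)^2\le\|d\|^2\Big(y^2+\frac1{n-1}\Big)=O(L^2K^{3/2}).$$
The indicator thus removes only $o(1)$ of the mean, and $\mathbb E\int\tilde f\to1$.

**Overlaps.** Again by the coarea formula, the overlap measure of $\tilde f$ is dominated by the image of
$$\mathbb E[f(\omega)f(\omega')]\,W\,d\omega\,d\omega',\qquad W=\frac{\pi_2(\omega,\omega')}{\pi_1(\omega)\pi_1(\omega')},$$
under $(\omega,\omega')\mapsto(K\,\omega\cdot\omega'-1)/n$.

Put $r=\bar\omega\cdot\bar\omega'=\omega\cdot\omega'+O(L^2/K)$. The joint density of $(\zeta\cdot\bar\omega,\zeta\cdot\bar\omega')$ at $(y,y')$ is
$$\frac{n-2}{2\pi\sqrt{1-r^2}}\Big(1-\frac{y^2+y'^2-2ryy'}{1-r^2}\Big)_+^{(n-4)/2}.$$
It follows that $W=1+o(1)$ uniformly for $|r|\le K^{-1/5}$, and that $W\le K^{o(1)}(1-r^2)^{-1/2}$ for all $r$.

The region $1-r^2\le1/K$ contributes at most $e^{2KJ}K^{O(1)-n/2}$, which is negligible. Elsewhere $W\le K$, so (S3) passes from $f$ to $\tilde f$. In particular, the region $|r|>K^{-1/5}$ has mass $o(1)$. Since $W=1+o(1)$ on its complement, (S2) and the mass bound in (S1) pass to $\tilde f$ as well. This proves the claim.

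**Counting errors.** Let $O'$ be an independent Haar matrix of size $n$, and put $O=O_\zeta\operatorname{diag}(1,O')$. Since $O$ is independent of $G$, the channel $O^TG$ has the same law as $G$.

By Proposition 3, w.h.p. at least $2^{n-1}e^{-nJ'}$ vectors $s=(1,s')$ satisfy $\tilde f(O's'/\sqrt n)>0$. For each of them, the transmit signal for $(O^TG,s)$ equals that for $(G,Os)$, and $Os/\sqrt K=\omega(O's'/\sqrt n)$. By (3), the noiseless observation of user 1 is
$$\tilde e\cdot Gx_T=(c\kappa+o(1))K+d_1\cos\tau+(d\cdot\zeta)\sin\tau\le(c\kappa-x\cos\tau+o(1))K<0.$$
Hence $\mathrm{SEP}_0\ge e^{-nJ'}/(4K)$ w.h.p. Letting $x\downarrow c\kappa$ and $J'\downarrow I(c\kappa)$ completes the proof of Theorem 1. ∎

## 5. Proof of Theorem 2

We use the partial coloring theorem of Lovett and Meka [11], with its tolerance sent to zero by compactness. Let $v_1,\dots,v_K\in\mathbb R^m$ and $z\in[-1,1]^m$, and let $t_k\ge0$ satisfy $\sum_ke^{-t_k^2/16}\le m/16$. Then some $z'\in[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$ and satisfies $|v_k\cdot(z'-z)|\le t_k\|v_k\|$ for all $k$.

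For $\log^2K\le m\le K$, put $\ell=\lfloor m/32\rfloor$. A given $\ell\times m$ submatrix of $G$ has squared Frobenius norm above $4\ell m$ with probability at most $e^{-\ell m/2}$. There are at most $N^{2m}\le e^{4m\log K}$ such submatrices. So w.h.p., for every such $m$ and every set of $m$ columns, fewer than $m/32$ of the restricted rows have norm above $2\sqrt m$.

Start from $w(s)$, which has fewer than $K$ entries in $(-1,1)$. While $m\ge\log^2K$ such entries remain, apply the theorem to the rows of $G$ restricted to them. Take $t_k=0$ for the rows of norm above $2\sqrt m$, and $t_k=4\sqrt{\log(32K/m)}$ for the others.

Each round at least halves $m$ and changes every entry of $Gw$ by at most $8\sqrt{m\log(32K/m)}$. These changes sum to $O(\sqrt K)$. Rounding the last entries arbitrarily costs $O(\log^3K)$, because $\max_{k,j}|G_{kj}|\le\log K$ w.h.p. We obtain $x\in\{\pm1\}^N$ with $\|G(x-w)\|_\infty\le C_1\sqrt K$, where $C_1$ is absolute.

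For $\lambda=0$, (2) gives $Gw=ts$ with $t\ge h(u)/\sqrt K$. On $\mathcal E$, for sufficiently large $C_0$, we have $t\ge N/(2\sqrt K)>C_1\sqrt K$. Therefore $s_k(Gx)_k>0$ for all $k$. ∎

## 6. Numerical Evaluation

For $q=\operatorname{sgn}$, we have $\mathbb E\Delta(U)^2=1/3$. Extrapolating a Gaussian distortion model would thus assign each $d_k$ the law $\mathcal N(0,K/3)$. This gives the exponent $3\kappa^2/\pi$ and the threshold $\sqrt{(\pi\log2)/3}\approx0.852$. Jensen's inequality gives $\Lambda(\theta)>\theta^2/6$ for $\theta>0$, so this extrapolation is too optimistic at every $\kappa\in(0,\kappa_*)$. There is no conflict with [1], whose limit is taken at a fixed load.

The table evaluates the exponent of Theorem 1 from the series $e^{\Lambda(\theta)}=\sum_{j\ge0}(\theta^2/2)^j/(j!(2j+1))$. The entries are formula values, not simulations. The last column is the limit at the threshold.

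| $\theta$ | 0.5 | 1.0 | 1.4 | 1.62 |
|---|---|---|---|---|
| $\kappa=\Lambda'(\theta)/c$ | 0.216 | 0.476 | 0.750 | 0.94 |
| Exact exponent $I(c\kappa)$ | 0.044 | 0.202 | 0.466 | 0.69 |
| Gaussian exponent $3\kappa^2/\pi$ | 0.045 | 0.216 | 0.537 | 0.84 |

Theorem 1 gives no rate of convergence and does not cover $\kappa=0$ or $\kappa=\kappa_q$. Positive ridge parameters, complex channels and larger constellations are left for future work.
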